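# Why Decentralized Partial Model Training Personalizes Better: A Hidden Convex Program, Minimax Rates, and a Separation from Centralized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. reported that personalized federated learning can become more accurate when the server is removed and the shared layers are averaged by gossip. Convergence analyses of their algorithms, DFedAlt and DFedSalt, count disagreement between clients as an error, so they cannot explain this gain. We prove such a gain, and identify its cause, for linear bodies with personal heads and smooth convex losses.

With weight decay, lazy gossip and a wide body, the algorithms solve a convex program from a random start. Its penalty is a norm built from the Green's function of the communication graph, and local training and centralized FedAlt are its two limits. With a little injected noise, polynomially many rounds suffice. On rings and grids their number is independent of the network size.

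We derive a risk bound that involves no spectral gap. It gives the minimax rate for a shared representation with outlier clients, and for a representation that drifts along a ring. Finally, we give instances on which DFedAlt beats every tuning of centralized FedAlt, and of fully shared gossip, by a factor of order $\sqrt d$ in dimension $d$. One instance needs no relation between the graph and the data. On the other, DFedAlt needs $O(1)$ samples per client and both alternatives need order $d$.

## 1 Introduction

In partial model personalization, clients share a feature extractor (the body) and keep their own last layer (the head) [2, 3]. DFedAlt and its sharpness-aware variant DFedSalt [1] replace the server's average of the bodies by one gossip step per round.

**Motivation.** The main empirical claim of [1] is that decentralized training suits partial personalization better than centralized training does. The available theory points the other way. The bounds in [1, 4, 5] concern stationarity for the problem in which all clients use the same body, and they worsen as the graph gets sparser. At best they show that gossip imitates a server. This leaves the following question.

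> *What does decentralized partial model training compute, and can it be provably better than what its centralized version computes?*

**Contributions.** Gossip acts as a quadratic penalty on disagreement between bodies. A client can compensate for a small change in its body by enlarging its head. Once heads are also penalized, leaving the shared representation therefore has a *linear* price in the distance moved. Linear prices promote sparsity: a few clients can leave completely while the others keep sharing. A server forbids leaving. Gossip applied directly to the predictors charges a quadratic price.

We turn this observation into four results.

- **The objective.** We identify the norm that the algorithms penalize, on every graph (Proposition 1).
- **Global convergence.** The algorithms reach the global optimum of the resulting convex program, to any accuracy, from a random start (Theorems 1 and 2). We need no spectral initialization, task diversity or bound on gradient heterogeneity.
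- **Optimal generalization.** We prove an oracle inequality (Theorem 3) and matching minimax bounds (Theorem 4). Generalization was left open in [1].
- **Separation.** Removing either decentralization or partial sharing can increase the error by a factor of order $\sqrt d$ (Theorem 5).

## 2 Related Work

**Personalized Federated Learning.** Maurer and Pontil [8] bound the risk of trace-norm regularization, which is the centralized limit of our program. Centralized estimators with purpose-built penalties handle outlier tasks [9, 10, 11]. Under curvature assumptions, [10, 11] obtain faster rates than are possible in our Lipschitz setting. We show that gossip supplies such a penalty without being designed to.

**Partial Personalization.** For a common linear representation, FedRep converges linearly from a suitable initialization [2]. Ding, Du and Fang [7] analyze a centralized method from a random start, assuming restricted isometry for each task. Without a server, Kang and Moothedath [6] prove linear convergence for noiseless Gaussian regression. They use spectral initialization, sample splitting, and order $(\log m)/\text{gap}$ gossip steps per iteration for $m$ nodes. All three results assume one exactly shared subspace.

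**Decentralized Federated Learning.** Constant-step decentralized gradient descent minimizes a Laplacian-penalized objective [12], and such penalties help when neighboring *predictors* are close [13]. Our quantity $1/\kappa$ is similar to the effective number of neighbors of [14]. Disagreement has also been linked to flat minima [16].

The closest work in aim is that of Xu et al. [15]. For quadratic losses compatible with the symmetries of the graph, they give conditions under which full-model gossip beats local training and the best single shared model. Our comparison is with centralized *personalized* training, our gap grows with the dimension, and one of our instances needs no compatibility.

Several tools are borrowed. Weight decay on factors is known to induce convex norms [17, 18]. The random test direction in Lemma 3 follows Mei et al. [19]. Lemma 4 is a form of the IMS localization formula for Schrödinger operators. The entropy estimate comes from the analysis of Langevin Monte Carlo [20, 21].

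## 3 Methodology

### 3.1 Problem Setup

There are $m\ge2$ clients. The gossip matrix $W=(w_{ij})$ is symmetric, nonnegative and stochastic, and its graph is connected. Let $w$ be its smallest nonzero off-diagonal entry, and let $\mathcal L=I-W$. The *ring* has $w_{i,i\pm1}=1/3$. We call $W$ *vertex-transitive* if it is invariant under a transitive group of permutations. Rings, tori, exponential graphs and complete graphs with uniform weights are examples.

Client $i$ has an empirical risk $f_i:\mathbb R^d\to\mathbb R$, a body $U_i\in\mathbb R^{d\times k}$ and a head $v_i\in\mathbb R^k$. Its predictor is $\theta_i=U_iv_i$. With weight decay $\lambda>0$, its local objective is
$$F_i(U_i,v_i)=f_i(U_iv_i)+\tfrac\lambda2\big(\|U_i\|^2+\|v_i\|^2\big).$$

Unmarked norms are Euclidean or Frobenius. We stack the bodies into $U\in\mathbb R^{md\times k}$, and write $V=(v_i)_i$ and $\Theta=(\theta_i)_i\in\mathbb R^{d\times m}$. An $m\times m$ matrix acts on the client index. The letters $c,C$ denote positive absolute constants.

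### 3.2 DFedAlt and DFedSalt Algorithms

**Algorithm 1.** In round $t=0,1,\dots$, each client $i$ does the following.

1. *Head.* Set $v_i^t=\arg\min_vF_i(U_i^t,v)$ and $\theta_i^t=U_i^tv_i^t$.
2. *Body.* Starting from $Z_i=U_i^t$, repeat $K_u$ times
$$Z_i\leftarrow Z_i-\tfrac{\eta}{K_u}\nabla_UF_i(Z_i+E_i,v_i^t).$$
DFedAlt uses $E_i=0$. DFedSalt takes $E_i$ of norm $\rho$ along $\nabla_UF_i(Z_i,v_i^t)$, or $E_i=0$ if that gradient vanishes.
3. *Gossip.* Set $U_i^{t+1}=(1-\gamma)Z_i+\gamma\sum_jw_{ij}Z_j+\sqrt{2\eta\zeta}\,\xi_i^t$, where the $\xi_i^t$ are independent standard Gaussian matrices.

For $\zeta=0$, this is the algorithm of [1] with full local batches, fully trained heads and the lazy gossip matrix $W_\gamma=I-\gamma\mathcal L$. The noise is needed only for the finite-time bound.

### 3.3 The Induced Norm

Define
$$\tau=\frac{\gamma}{\eta\lambda},\qquad M=I+\tau\mathcal L,\qquad G=M^{-1}=\int_0^\infty e^{-t}e^{-t\tau\mathcal L}\,dt .$$
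The number $\tau$ is the gossip time over which an update spreads before weight decay erases it. The Green's matrix $G$ is nonnegative and stochastic. Write
$$\|U\|_M^2=\langle U,MU\rangle=\|U\|^2+\frac\tau2\sum_{i,j}w_{ij}\|U_i-U_j\|^2.$$

**Definition 1 (Gossip norm).**
$$\Omega(\Theta)=\inf\Big\{\tfrac12\big(\|A\|_M^2+\|b\|^2\big):\ q\ge1,\ A_i\in\mathbb R^{d\times q},\ b_i\in\mathbb R^q,\ A_ib_i=\theta_i\ \text{for all }i\Big\}.$$

**Proposition 1.** The function $\Omega$ is a norm, with the following properties.

(a) Its dual norm is $\Omega^*(Y)=\|G\circ Y^\top Y\|_{\rm op}^{1/2}$, where $\circ$ is the entrywise product.

(b) At $\tau=0$, $\Omega(\Theta)=\sum_i\|\theta_i\|$. As $\tau\to\infty$, $\Omega(\Theta)\to\sqrt m\,\|\Theta\|_*$, where $\|\cdot\|_*$ is the trace norm.

(c) If $\theta_i$ lies in the range of a rank-$r$ orthogonal projector $\Pi_i$ for every $i$, then
$$\Omega(\Theta)\le\Big(mr+\tfrac\tau2\sum_{i,j}w_{ij}\|\Pi_i-\Pi_j\|^2\Big)^{1/2}\|\Theta\|.$$

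(d) For every $\Theta$, $\Omega(\Theta)\le\sum_i\|\theta_i\|/\sqrt{G_{ii}}$.

The two ends of (b) are local training and centralized FedAlt with weight decay. Part (c) asks neighbors to have similar subspaces, and their predictors may still be unrelated. Part (d) is the linear price of leaving.

The convex objective and its factored form are
$$\mathcal P(\Theta)=\sum_if_i(\theta_i)+\lambda\Omega(\Theta),\qquad J(U,V)=\sum_if_i(U_iv_i)+\tfrac\lambda2\big(\|U\|_M^2+\|V\|^2\big).$$
If $\theta_i=U_iv_i$ for all $i$, then $\mathcal P(\Theta)\le J(U,V)$.

## 4 Theoretical Analysis

**Assumption 1 (Smoothness).** There are $H,B\ge1$ such that each $f_i$ is convex and $C^2$, with $\nabla^2f_i\preceq HI$ and $f_i(0)-\inf f_i\le B$.

**Assumption 2 (Sampling).** Client $i$ has $n$ samples $(x_{ij},y_{ij})$ from its own distribution, all samples are independent, and
$$f_i(\theta)=\frac1n\sum_{j=1}^n\ell(\langle\theta,x_{ij}\rangle,y_{ij})+\psi(\theta).$$
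Here $\ell(\cdot,y)$ is $1$-Lipschitz, $\psi\ge\psi(0)=0$ is a fixed function, and $\mathbb E\cosh\langle a,x_{ij}\rangle\le e^{\|a\|^2}$ for all $a$. The risks $\mathcal R_i=\mathbb Ef_i$ are finite, and Assumption 1 holds for every sample.

Write $\mathcal R(\Theta)=\frac1m\sum_i\mathcal R_i(\theta_i)$. Logistic regression with sub-Gaussian inputs of norm at most $\sqrt d$ is an example, with $\psi=0$, $H=d$ and $B=1$. No model for the labels is assumed.

**Definition 2 (Graph quantities).** The return probability is
$$\kappa=\int_0^\infty e^{-t}\max_{i,j}\big(e^{-t\tau\mathcal L/2}\big)_{ij}\,dt.$$
The localization volume $N(\delta)$ is the least $\|Q\|_{\rm op}$ over matrices $Q\succeq0$ with $Q_{ii}=1$ and $\sum_jw_{ij}(1-Q_{ij})\le\delta$ for all $i$.

Lemma 1 shows that $\kappa\le4/m+6/\sqrt{w\tau}$ and $N(\delta)\le m$ on every graph. It also shows that $N(\delta)\le\lceil1/\delta\rceil$ on rings and $N(\delta)\le\lceil1/\delta\rceil^2$ on two-dimensional grids and tori.

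**Challenges of the Analysis.** The bodies do not reach consensus, so their average cannot stand in for them. The objective $J$ is nonconvex, and standard saddle-escape bounds grow with the total objective gap, which is of order $m$. We instead bound the entropy dissipation per client. We then test the expected Hessian along a random projection of a localized optimum.

Throughout, $\varepsilon\in(0,1]$ and the width satisfies
$$k\ge\frac{16HB^2}{\lambda^2\varepsilon}.\tag{1}$$
This condition does not involve $m$ or the graph.

**Theorem 1 (Global convergence without noise).** Let Assumption 1 and (1) hold, and let the $f_i$ be real analytic. Take $K_u=1$, $\rho=\zeta=0$, $0\le\gamma\le1/4$ and $\eta<1/(2\lambda+4HB/\lambda)$. For almost every $U^0$, the iterates converge, and their limit satisfies
$$J(U^\infty,V^\infty)\le\min_\Theta\Big\{\sum_if_i(\theta_i)+\frac{\lambda\,\Omega(\Theta)}{\sqrt{1-2\gamma}}\Big\}+\varepsilon m .$$

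**Theorem 2 (Rate for DFedAlt and DFedSalt).** Let Assumption 1 and (1) hold. Fix $\tau\ge0$ and any $K_u\ge1$. Put $\Lambda=1+2\tau+2HB/\lambda^2$, and let $N\ge N\big(\varepsilon/(B(1+\tau))\big)$. For a small absolute constant $c$, take
$$\eta=\frac{c\,\varepsilon}{NdB\lambda\Lambda^3},\qquad\gamma=\eta\lambda\tau,\qquad\rho\le\eta,\qquad\zeta=\frac{\varepsilon}{dk\Lambda}.$$
Let $U^0$ have independent $\mathcal N(0,\zeta/(\lambda\Lambda))$ entries. If $T\ge N^2d^2B^3\Lambda^5/\varepsilon^3$, then
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal P(\Theta^t)\le\frac1T\sum_{t<T}\mathbb E\,J(U^t,V^t)\le\min\mathcal P+C\varepsilon m .$$

**Remark 1.** On rings and grids, $T$ does not depend on $m$. By comparison, the topology term in the stationarity bound of [1] is of order $m^4/T$ on a ring.

**Remark 2.** Weight decay matters here. Take $\lambda=\rho=\zeta=0$, $K_u=1$ and $0<\gamma<1/2$. Head optimality gives $\langle U_i,\nabla_UF_i\rangle=\langle v_i,\nabla_vF_i\rangle=0$. A fixed point satisfies $(W_\gamma^{-1}-I)U=-\eta(\nabla_UF_i)_i$. Pairing with $U$ and using $W_\gamma^{-1}\succeq I$ shows that both sides vanish. So every fixed point is a common body that is stationary for each client separately, and the clients cannot settle on a compromise.

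Let $\hat\Theta$ be either $\Theta^t$ at a uniformly random round in Theorem 2, or the limit in Theorem 1 from a random start with a density.

**Theorem 3 (Generalization on every graph).** Let Assumption 2 hold, and put $\bar d=d+\log(B/\varepsilon)$. If $\lambda\ge14\sqrt{(1+\kappa\bar d)/n}$, then
$$\mathbb E\,\mathcal R(\hat\Theta)\le\inf_\Theta\Big\{\mathcal R(\Theta)+\frac{\sqrt2\,\lambda}{m}\,\Omega(\Theta)\Big\}+C\varepsilon .$$

**Remark 3.** The dimension is divided by the effective neighborhood size $1/\kappa$. The uniform deviation bound behind this theorem also holds for two-layer ReLU networks (Lemma 7).

We now show that the bound is sharp. Let $h$ be a positive integer or $\infty$, let $1\le r\le\min(d,m,h)$, and let $0\le s\le m$. The class $\mathcal C(r,s,h)$ consists of all $\Theta$ with $\max_i\|\theta_i\|\le1$ for which there are rank-$r$ orthogonal projectors $\Pi_i$ such that

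- $\|\Pi_i-\Pi_j\|_{\rm op}\le1/h$ whenever $i$ and $j$ are neighbors, and
- $\theta_i\in\operatorname{range}\Pi_i$ for all but $s$ clients.

The case $h=\infty$ is one shared representation with $s$ outliers placed arbitrarily. Define
$$\mathfrak r(d)=\min\Big\{1,\ \sqrt{\frac rn}+\sqrt{\frac{rd}{n\min(m,h)}}\Big\}+\frac sm\min\Big\{1,\sqrt{\frac dn}\Big\}.$$

**Theorem 4 (Minimax optimality).**

(a) Let Assumption 2 hold. If $s>0$, assume that $W$ is vertex-transitive. Take $\varepsilon=1/n$. There is $\tau\le36\min(h,\bar d)^2/w$ with $\kappa=\min\{1,\,4/m+1/\min(h,\bar d)\}$. With this $\tau$ and $\lambda=14\sqrt{(1+\kappa\bar d)/n}$,
$$\mathbb E\,\mathcal R(\hat\Theta)-\min_{\mathcal C(r,s,h)}\mathcal R\le C'\,\mathfrak r(\bar d).$$
Here $C'=C$ if $h=\infty$, and $C'=C/\sqrt w$ otherwise.

(b) Suppose that $h=\infty$ or that $W$ is the ring. There is a loss with $H=1$ and $B=3d$ such that every estimator, centralized or not, has expected excess risk at least $c\,\mathfrak r(d)$ on some instance satisfying Assumption 2.

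**Remark 4.** The two bounds agree up to a constant when $\log(Bn)=O(d)$. The tuning does not use $r$, $s$ or the positions of the outliers. On a ring or torus, the width and the number of rounds are polynomial in $(d,n,H,B)$, however many clients there are.

## 5 Comparison with the Baselines

### 5.1 Setup

**Task.** We use personalized mean estimation. Client $i$ observes $n$ independent copies of $\theta_i^\circ+\xi$, where $\xi$ is uniform on $\{\pm1\}^d$ and $\|\theta_i^\circ\|\le1$. With $\bar x_i$ its sample mean,
$$f_i(\theta)=\tfrac12\|\theta\|^2-\langle\theta,\bar x_i\rangle.$$
Assumption 2 holds with $H=1$ and $B=2d$. The error is
$$\operatorname{err}=\frac1m\,\mathbb E\|\hat\Theta-\Theta^\circ\|^2=2\,\mathbb E\big[\mathcal R(\hat\Theta)-\mathcal R(\Theta^\circ)\big].$$

**Baselines.** We compare with two families.

**(C) Centralized partial sharing.** These are the estimators $\hat\theta_i=S\bar x_i+a$. The pair $(S,a)$ is common to all clients, and may depend arbitrarily on all the data and on $\Theta^\circ$.

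This family contains FedAlt and FedRep [2, 3] with a linear body, full participation, full-batch head updates and a common initial head. Indeed, given the broadcast bodies, each head update is the same linear function of $(v_i,\bar x_i)$ at every client. The width, weight decay, step sizes, local step counts and stopping time are arbitrary. Exactly solved heads and trace-norm regularization are also covered.

**(D) Decentralized full sharing.** These are the estimators $\hat\theta_i=\sum_j\beta_{ij}\bar x_j+a_i$, with scalars $\beta_{ij}$ and vectors $a_i$ chosen independently of the data. The family contains local ridge training, DFedAvg with or without momentum [26] run on $\theta$, and Laplacian regularization [13]. The graph and the fixed tuning are arbitrary.

**Instances.** Let $\theta_i^\circ=\sigma_iu_i$, with independent uniform signs $\sigma_i$ that count as part of the data.

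- **Instance A (outliers).** The matrix $W$ is any vertex-transitive gossip matrix, $n=d^2$, and $m$ is a multiple of $d^2$. For each $j\le d$, there are $m/d^2$ clients with $u_i=e_j$, *placed arbitrarily*. All other clients have $u_i=e_1/\sqrt d$.
- **Instance B (communities).** The graph is the ring, $m=d^3$ and $n\le d$. The ring is cut into $d$ equal arcs, and $u_i=e_j$ on arc $j$.

### 5.2 Performance Evaluation

**Theorem 5 (Separation).** For $d$ larger than an absolute constant, the errors satisfy the following bounds.

| Method | Instance A | Instance B |
|---|---|---|
| Every estimator in (C) | $\ge1/(16d)$ | $\ge1/16$ |
| Every estimator in (D) | $\ge1/(2d)$ | $\ge1/2$ |
| DFedAlt or DFedSalt, suitably tuned | $\le Cd^{-3/2}$ | $\le C/\sqrt n$ |

On Instance A, a client's own sample mean has error $1/d$. Both baseline families therefore gain at most a constant factor from collaboration, while DFedAlt gains a factor of order $\sqrt d$. This holds even on the complete graph, so the gain comes from incomplete averaging and not from information in the topology.

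On Instance B, DFedAlt reaches any fixed accuracy with a number of samples per client that does not depend on $d$. The baselines have constant error for all $n\le d$.

## 6 Conclusion

With weight decay, decentralized partial model training solves a convex problem lying between local training and centralized representation learning. At intermediate values of $\tau$, it adapts optimally to outliers and to drift, and it can be polynomially more accurate than either limit.

**Limitations.** The optimization results concern linear, overparameterized bodies. Theorem 2 needs small steps and injected noise, its exponents are large, and on general graphs its bound can contain a factor $m^2$. The sharpness-aware step is shown to be harmless for small $\rho$, not to be helpful. Theorem 5 separates algorithms and not communication models, since a server could simulate gossip.

## References

[1] Y. Shi, Y. Liu, Y. Sun, Z. Lin, L. Shen, X. Wang, D. Tao. Towards more suitable personalization in federated learning via decentralized partial model training. arXiv:2305.15157.

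[2] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

[3] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. ICML, 2022.

[4] G. Xiong, G. Yan, S. Wang, J. Li. DePRL: Achieving linear convergence speedup in personalized decentralized learning with shared representations. arXiv:2312.10815.

[5] Y. Liu, Y. Shi, Q. Li, B. Wu, X. Wang, L. Shen. Decentralized directed collaboration for personalized federated learning. arXiv:2405.17876.

[6] D. Kang, S. Moothedath. Diffusion-based decentralized federated multi-task representation learning. arXiv:2512.23161.

[7] S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.

[8] A. Maurer, M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. arXiv:1212.1496.

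[9] J. Chen, J. Zhou, J. Ye. Integrating low-rank and group-sparse structures for robust multi-task learning. KDD, 2011.

[10] Y. Duan, K. Wang. Adaptive and robust multi-task learning. Ann. Statist., 2023.

[11] Y. Tian, Y. Gu, Y. Feng. Learning from similar linear representations: Adaptivity, minimaxity, and robustness. JMLR, 2025.

[12] K. Yuan, Q. Ling, W. Yin. On the convergence of decentralized gradient descent. SIAM J. Optim., 2016.

[13] W. Wang, J. Wang, M. Kolar, N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830.

[14] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. NeurIPS, 2022.

[15] V. Xu, L. Wang, C. Leng, F. He. Data-topology compatibility enables personalization in decentralized learning. arXiv:2610.15126.

[16] Z. Wang, M. Johansson. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899.

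[17] N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. NIPS, 2004.

[18] F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.

[19] S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.

[20] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. NeurIPS, 2019.

[21] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. arXiv:2202.05214.

[22] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.

[23] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Math. Program., 2019.

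[24] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[26] T. Sun, D. Li, B. Wang. Decentralized federated averaging. IEEE TPAMI, 2023.

---

# Supplementary Material

## A Proof of Theoretical Analysis

In A.1 and A.2 we subtract constants so that $\inf f_i=0$. Then $0\le\min\mathcal P\le mB$.

### A.1 Preliminary Lemmas

**Proof of Proposition 1.** Rescaling $(A,b)$ to $(aA,b/a)$ shows that $\Omega(\Theta)=\inf\|A\|_M\|b\|$, so $\Omega$ is homogeneous. Concatenating factorizations gives the triangle inequality. Since $M\succeq I$, we have $\Omega(\Theta)\ge\sum_i\|\theta_i\|$. Hence $\Omega$ is a norm.

For (a), note that
$$\sup_{\|A\|_M\le1}\sum_i\langle y_i,A_ib_i\rangle=\Big(\sum_{i,j}G_{ij}\langle y_i,y_j\rangle\langle b_i,b_j\rangle\Big)^{1/2},$$
and maximize over $\|b\|\le1$. Part (b) follows by duality, because $G=I$ at $\tau=0$ and $G\to\mathbf 1\mathbf 1^\top/m$ as $\tau\to\infty$.

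For (c), take $A_i=\Pi_i$ and $b_i=\theta_i$. For (d), it suffices to treat a single nonzero column $\theta_i$. Take $A_j=G_{ji}\theta_i/G_{ii}$ and $b_j=\mathbf 1\{j=i\}$. Then $\|A\|_M^2=\|\theta_i\|^2/G_{ii}$. ∎

**Lemma 1 (Graph quantities).** The quantity $\kappa$ is continuous in $\tau$, equals $1$ at $\tau=0$, and is at most $4/m+6/\sqrt{w\tau}$. If $W$ is vertex-transitive, then $\kappa\le2G_{ii}$. The bounds on $N(\delta)$ stated after Definition 2 hold.

*Proof.* Continuity follows from dominated convergence. The largest entry of a positive semidefinite matrix lies on its diagonal. Also $e^{-a\mathcal L}\preceq(I+a\mathcal L)^{-1}$, and
$$1/\big[(I+a\mathcal L)^{-1}\big]_{ii}=\min\{\|x\|^2+a\langle x,\mathcal Lx\rangle:x_i=1\}.$$
If all $x_j\ge1/2$, the expression being minimized is at least $m/4$. Otherwise, take a shortest path from $i$ to $\{j:x_j<1/2\}$, of length $l$. By Cauchy–Schwarz, this path contributes at least $l/4+aw/(4l)\ge\sqrt{aw}/2$. So all entries of $e^{-a\mathcal L}$ are at most $4/m+2/\sqrt{aw}$. Now integrate with $a=t\tau/2$.

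If $W$ is vertex-transitive, the diagonal is constant. Then $\kappa=[(I+\tau\mathcal L/2)^{-1}]_{ii}\le2G_{ii}$.

The matrix $Q=\mathbf 1\mathbf 1^\top$ gives $N(\delta)\le m$. On a ring with $l=\lceil1/\delta\rceil<m$, let $Q$ be the Gram matrix of the normalized indicators of the windows $\{i,\dots,i+l-1\}$. Its entries are nonnegative, its rows sum to $l$, and $Q_{ij}\ge1-1/l$ for neighbors. On grids and tori, use products of two windows. ∎

For bodies of any width, define
$$\varphi_i(U_i)=\min_v\big\{f_i(U_iv)+\tfrac\lambda2\|v\|^2\big\},\qquad\Phi(U)=\min_VJ(U,V)=\sum_i\varphi_i(U_i)+\tfrac\lambda2\|U\|_M^2 .$$
Let $v_i$ be the minimizer, and put $\theta_i=U_iv_i$ and $g_i=\nabla f_i(\theta_i)$. Note that $J(U^t,V^t)=\Phi(U^t)$. Put $L=\lambda\Lambda$.

**Lemma 2 (Eliminating the heads).** We have $\|v_i\|^2\le2B/\lambda$ and $\|g_i\|^2\le2HB$. The function $\varphi_i$ is $C^2$, with $\nabla\varphi_i=g_iv_i^\top$ and $\|\nabla^2\varphi_i\|_{\rm op}\le2HB/\lambda$. Consequently $\Phi$ is $L$-smooth, $\nabla\Phi(0)=0$, and
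$$\langle\nabla\Phi(U),U\rangle=\lambda\|U\|_M^2-\lambda\|V\|^2\ge\lambda\|U\|^2-2Bm.\tag{2}$$

*Proof.* Comparison with $v=0$ gives $f_i(\theta_i)+\frac\lambda2\|v_i\|^2\le B$. A nonnegative $H$-smooth function satisfies $\|\nabla f_i\|^2\le2Hf_i$. This proves the first two bounds.

The optimality condition is $U_i^\top g_i+\lambda v_i=0$. By the implicit function theorem, $v_i$ is a $C^1$ function of $U_i$. So $\nabla\varphi_i=g_iv_i^\top$ is $C^1$. The Hessian of a partial minimum is the Schur complement of the joint Hessian:
$$\nabla^2\varphi_i[E,E]=\min_{z}\Big\{\nabla^2f_i(\theta_i)[Ev_i+U_iz,\,Ev_i+U_iz]+2\langle g_i,Ez\rangle+\lambda\|z\|^2\Big\}.\tag{3}$$
Taking $z=0$ bounds this above by $H\|v_i\|^2\|E\|^2$. Dropping the first term bounds it below by $-\|g_i\|^2\|E\|^2/\lambda$. Since $\|M\|_{\rm op}\le1+2\tau$, the function $\Phi$ is $L$-smooth. Finally, $\langle g_i,\theta_i\rangle=-\lambda\|v_i\|^2$ gives (2). ∎

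**Lemma 3 (Second-order information certifies global optimality).** Let $\alpha=4HB/(k\lambda^2)$. Let $U$ have width $k$, and let $A$ have any width $q$. Let $\Gamma\in\mathbb R^{q\times k}$ have independent $\mathcal N(0,1/k)$ entries. Then
$$(1-\alpha)\Phi(U)\le(1+\alpha)\Phi(A)+\tfrac12\langle\nabla\Phi(U),U\rangle-\tfrac12\mathbb E_\Gamma\nabla^2\Phi(U)[A\Gamma,A\Gamma].$$
The same holds if $M$ is replaced by any symmetric $M'\succeq I$.

*Proof.* Let $b_i$ be the optimal heads for $A$, and put $\theta_i^*=A_ib_i$. By (2), the identity $\langle g_i,\theta_i\rangle=-\lambda\|v_i\|^2$ and convexity,
$$\Phi(U)-\tfrac12\langle\nabla\Phi(U),U\rangle=\sum_i\big(f_i(\theta_i)-\langle g_i,\theta_i\rangle\big)\le\sum_i\big(f_i(\theta_i^*)-\langle g_i,\theta_i^*\rangle\big).$$
In (3), take $E=A_i\Gamma$ and $z=\Gamma^\top b_i$. Since $\mathbb E\,\Gamma\Gamma^\top=I$,
$$\tfrac12\mathbb E_\Gamma\nabla^2\Phi(U)[A\Gamma,A\Gamma]\le\frac Hk\sum_i\big(\|A_i\|^2\|v_i\|^2+\|U_i\|^2\|b_i\|^2\big)+\sum_i\langle g_i,\theta_i^*\rangle+\tfrac\lambda2\big(\|A\|_M^2+\|b\|^2\big).$$
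We have $\|v_i\|^2,\|b_i\|^2\le2B/\lambda$ and $\|\cdot\|^2\le2\Phi(\cdot)/\lambda$. So the first term on the right is at most $\alpha(\Phi(A)+\Phi(U))$. Add the two displays. ∎

**Lemma 4 (A localized near-optimum).** With $N$ as in Theorem 2, there is an $A'$ of finite width such that
$$\Phi(A')\le\min\mathcal P+2\varepsilon m,\qquad\|A'\|_{\rm op}^2\le2NB\Lambda/\lambda .$$

*Proof.* The infimum of $\Phi$ over all widths is $\min\mathcal P$, and $\Phi$ is coercive at each width. So for some width, a minimizer $A$ satisfies $\Phi(A)\le\min\mathcal P+\varepsilon m$. It also satisfies $\Phi(A)\le\Phi(0)\le mB$.

Let $b_j$ and $g_j$ be the heads and loss gradients at $A$. Stationarity gives $A_i=-\lambda^{-1}\sum_jG_{ij}g_jb_j^\top$. Since $G$ is stochastic, Lemma 2 yields
$$\|A_i\|^2\le4HB^2/\lambda^3\le2B\Lambda/\lambda.$$

Let $Q$ attain $N(\delta)$ for $\delta=\varepsilon/(B(1+\tau))$. Write $Q_{ij}=\langle\nu_i,\nu_j\rangle$ with unit vectors $\nu_i$. Put $A_i'=A_i\otimes\nu_i^\top$ and $b_i'=b_i\otimes\nu_i$. Then $A_i'b_i'=A_ib_i$ and $\|b_i'\|=\|b_i\|$, while
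$$\|A'\|_M^2-\|A\|_M^2=\tau\sum_{i,j}w_{ij}(1-Q_{ij})\langle A_i,A_j\rangle\le\tau\delta\|A\|^2 .$$
Hence $\Phi(A')\le(1+\tau\delta)\Phi(A)\le\Phi(A)+\varepsilon m$. Finally, for $y\in\mathbb R^{md}$,
$$\|A'^\top y\|^2=\sum_{i,j}Q_{ij}\langle A_i^\top y_i,A_j^\top y_j\rangle\le N\max_i\|A_i\|^2\,\|y\|^2.\qquad∎$$

**Lemma 5 (Local updates).** Under the conditions of Theorem 2, write one round as $U^{t+1}=U^t-\eta\Psi(U^t)+\sqrt{2\eta\zeta}\,\xi^t$. Put $R^2=mB/\lambda$. Then
$$\|\Psi(U)-\nabla\Phi(U)\|\le3\eta L^2(\|U\|+R),\qquad\|\Psi(U)\|\le2L(\|U\|+R),\qquad\mathbb E\|U^t\|^2\le7R^2 .$$

*Proof.* For $c\le1/20$, we have $20\eta L^2\le\lambda$ and $2\gamma\le\eta L\le1/20$. Also $L\ge\lambda+2/\lambda>1$, so $L\sqrt{B/\lambda}\ge1$.

Let $D_i=\nabla_UF_i(U_i,v_i)=\nabla\varphi_i(U_i)+\lambda U_i$. By Lemma 2, $\|D_i\|\le L\|U_i\|$ and $F_i(\cdot,v_i)$ is $L$-smooth. Let $\delta_i$ be the largest distance between $D_i$ and a gradient used in the $K_u$ local steps. Those gradients are evaluated within distance $\eta(\|D_i\|+\delta_i)+\rho$ of $U_i$. Therefore
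$$\delta_i\le2L(\eta L\|U_i\|+\rho).$$

Let $\bar D_i$ be the average of these gradients. Then $\Psi=\lambda\tau\mathcal LU+W_\gamma\bar D$ and $\nabla\Phi=\lambda\tau\mathcal LU+D$. So
$$\|\Psi-\nabla\Phi\|\le\|\bar D-D\|+2\gamma\|D\|\le3\eta L^2\|U\|+2L\rho\sqrt m.$$
Since $\rho\le\eta$ and $\sqrt m\le LR$, the first two claims follow.

Combining them with (2),
$$\|U-\eta\Psi\|^2\le(1-2\eta\lambda)\|U\|^2+4\eta Bm+20\eta^2L^2(\|U\|^2+R^2)\le(1-\eta\lambda)\|U\|^2+5\eta Bm .$$
The noise adds $2\eta\zeta mdk\le2\eta Bm$ in expectation, and $\mathbb E\|U^0\|^2\le R^2$. Induction gives the last claim. ∎

### A.2 Proof of Convergence Analysis

Condition (1) gives $\alpha\le\varepsilon/(4B)$, and hence $(1+\alpha)/(1-\alpha)\le1+\varepsilon/B$.

#### A.2.1 Proof of Theorem 1

Put $M'=I+\tau\mathcal LW_\gamma^{-1}$, so that $M\preceq M'\preceq M/(1-2\gamma)$. Let $\Phi'$ be $\Phi$ with $M'$ in place of $M$. One round is exactly
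$$U\mapsto U-\eta W_\gamma\nabla\Phi'(U).$$
In the variables $W_\gamma^{-1/2}U$, this is gradient descent. The step size times the smoothness constant is at most $\eta(\lambda+2HB/\lambda)+2\gamma<1$. The objective is coercive, and it is analytic by the analytic implicit function theorem.

We use two known facts about gradient descent with such a step size. On a coercive analytic function, it converges to a critical point [22]. The initial points whose limit has a Hessian with a negative eigenvalue form a null set [23].

So for almost every $U^0$, we have $\nabla\Phi'(U^\infty)=0$ and $\nabla^2\Phi'(U^\infty)\succeq0$. Lemma 3 gives
$$\Phi(U^\infty)\le\Phi'(U^\infty)\le(1+\varepsilon/B)\inf_A\Phi'(A)\le\inf_A\Phi'(A)+\varepsilon m,$$
where the infimum runs over all widths. The norm induced by $M'$ is at most $\Omega/\sqrt{1-2\gamma}$, which proves the theorem. ∎

#### A.2.2 Proof of Theorem 2

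For $s\in[t\eta,(t+1)\eta]$, interpolate the iterates by
$$X_s=U^t-(s-t\eta)\Psi(U^t)+\sqrt{2\zeta}\,(\mathsf B_s-\mathsf B_{t\eta}),$$
where $\mathsf B$ is a standard Brownian motion. Let $\mu_s$ be the density of $X_s$, and let $\mu_\star\propto e^{-\Phi/\zeta}$. Define
$$\Delta_s=\nabla\Phi+\zeta\nabla\log\mu_s,\qquad I_s=\mathbb E\|\Delta_s(X_s)\|^2,\qquad\bar I=\frac1{T\eta}\int_0^{T\eta}I_s\,ds .$$
Since $\zeta mdk=m\varepsilon/\Lambda$, Lemma 5 gives
$$\mathbb E\|X_s-U^t\|^2\le C\eta^2L^2R^2+2\eta m\varepsilon/\Lambda,\qquad\mathbb E\|X_s\|^2\le CR^2.\tag{4}$$

**Analysis of the Entropy.** Within a round, $\mu_s$ is a Gaussian convolution with finite second moment and finite Fisher information. As in [20, 21], it satisfies
$$\partial_s\mu_s=\operatorname{div}\Big(\mu_s\big(\mathbb E[\Psi(U^t)\mid X_s=\cdot\,]+\zeta\nabla\log\mu_s\big)\Big).$$
Therefore
$$\zeta\frac d{ds}\mathrm{KL}(\mu_s\|\mu_\star)=-\mathbb E\big\langle\Delta_s(X_s),\,\Delta_s(X_s)+\Psi(U^t)-\nabla\Phi(X_s)\big\rangle\le-\tfrac12I_s+\tfrac12\mathbb E\|\Psi(U^t)-\nabla\Phi(X_s)\|^2.\tag{5}$$

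The divergence has no upward jump at $s=t\eta$, even though $\Psi$ may be discontinuous. To see this, write $\operatorname{ent}$ for differential entropy. The chain rule and the Gaussian maximum-entropy bound give
$$\operatorname{ent}(X_s)-\operatorname{ent}(U^t)\ge\operatorname{ent}(X_s\mid U^t)-\operatorname{ent}(X_s-U^t)\ge-\frac{(s-t\eta)\,\mathbb E\|\Psi(U^t)\|^2}{4\zeta}.$$
Moreover, $\mathbb E\Phi(X_s)$ is continuous in $s$.

Since $\frac\lambda2\|U\|^2\le\Phi(U)\le mB+\frac L2\|U\|^2$, the Gaussian initialization satisfies
$$\zeta\,\mathrm{KL}(\mu_0\|\mu_\star)\le mB+\tfrac12\zeta mdk\log\Lambda\le2mB.$$
Integrate (5), and bound its last term by Lemma 5, smoothness and (4). With the stated $\eta$ and $T$,
$$\bar I\le Cm\Big(\frac B{\eta T}+\eta^2\lambda^3\Lambda^4B+\eta\lambda^2\Lambda\varepsilon\Big)\le\frac{Cm\,\varepsilon^2\lambda}{NdB\Lambda^2}.\tag{6}$$

**Analysis of the First-Order Term.** Integration by parts gives $\mathbb E\langle\nabla\log\mu_s(X_s),X_s\rangle=-mdk$. Hence
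$$\mathbb E\langle\nabla\Phi(X_s),X_s\rangle\le CR\sqrt{I_s}+m\varepsilon/\Lambda.$$
By (6) and Jensen's inequality, the time average of this quantity is at most $C\varepsilon m$.

**Analysis of the Second-Order Term.** Fix a direction $E$, and put $a=\langle E,\nabla\Phi(X_s)\rangle$. Integration by parts gives
$$\mathbb E\,\nabla^2\Phi(X_s)[E,E]=-\mathbb E\big[a\,\langle E,\nabla\log\mu_s(X_s)\rangle\big]=\frac1\zeta\,\mathbb E\big[a^2-a\langle E,\Delta_s(X_s)\rangle\big]\ge-\frac{\mathbb E\langle E,\Delta_s(X_s)\rangle^2}{4\zeta}.$$
Take $E=A'\Gamma$, with $A'$ from Lemma 4 and $\Gamma$ independent of $X_s$. For any matrix $\Delta$, we have $\mathbb E_\Gamma\langle A'\Gamma,\Delta\rangle^2=\|A'^\top\Delta\|^2/k$. So the time average of $-\mathbb E\,\nabla^2\Phi(X_s)[A'\Gamma,A'\Gamma]$ is at most
$$\frac{\|A'\|_{\rm op}^2\,\bar I}{4\zeta k}\le\frac{2NB\Lambda}{\lambda}\cdot\frac{d\Lambda}{4\varepsilon}\cdot\frac{Cm\,\varepsilon^2\lambda}{NdB\Lambda^2}\le C\varepsilon m .$$

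**Obtaining the Final Bound.** Apply Lemma 3 to $X_s$ and $A'$, take expectations, and average over time. This gives
$$\frac1{T\eta}\int_0^{T\eta}\mathbb E\Phi(X_s)\,ds\le(1+\varepsilon/B)(\min\mathcal P+2\varepsilon m)+C\varepsilon m\le\min\mathcal P+C\varepsilon m.$$
It remains to return to the iterates. The Brownian increment is independent of $U^t$, so smoothness, Lemma 5 and (4) give
$$\mathbb E\Phi(U^t)\le\mathbb E\Phi(X_s)+C\eta L^2R^2+\eta Lm\varepsilon\le\mathbb E\Phi(X_s)+C\varepsilon m.\qquad∎$$

### A.3 Proof of Generalization Analysis

**Lemma 6 (Uniform deviation).** Under the conditions of Theorem 3, for every width,
$$\mathbb E\sup_{U,\ \max_i\|v_i\|^2\le2B/\lambda}\Big\{\sum_i(\mathcal R_i-f_i)(U_iv_i)-\tfrac\lambda2\big(\|U\|_M^2+\|V\|^2\big)\Big\}\le\varepsilon m .$$

*Proof.* Let $z_i=\frac1n\sum_j\sigma_{ij}x_{ij}$, with independent uniform signs $\sigma_{ij}$. We symmetrize and then use the contraction inequality with an offset [24]. It states that, for $1$-Lipschitz functions $\ell_j$,
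$$\mathbb E\sup_a\Big\{p(a)+\sum_j\sigma_j\ell_j(a_j)\Big\}\le\mathbb E\sup_a\Big\{p(a)+\sum_j\sigma_ja_j\Big\}.$$
These two steps replace $\sum_i(\mathcal R_i-f_i)(U_iv_i)$ by $2\langle U,Y\rangle$, where $Y_i=z_iv_i^\top$. Maximizing over $U$ leaves
$$\mathbb E\sup_V\Big\{\tfrac2\lambda\langle Y,GY\rangle-\tfrac\lambda2\|V\|^2\Big\}.\tag{7}$$

We bound this by local quantities. The matrix $P_t=e^{-t\tau\mathcal L/2}$ is symmetric and stochastic, and $G=\int_0^\infty e^{-t}P_t^2\,dt$. Define
$$c_l(t)=\Big\|\sum_jP_t(l,j)z_jz_j^\top\Big\|_{\rm op},\qquad a_i=\int_0^\infty e^{-t}\sum_lP_t(i,l)\,c_l(t)\,dt .$$
We have $\|\sum_jP_t(l,j)z_jv_j^\top\|^2\le c_l(t)\sum_jP_t(l,j)\|v_j\|^2$. Summing over $l$ and integrating gives $\langle Y,GY\rangle\le\sum_ia_i\|v_i\|^2$. So (7) is at most
$$B\sum_i\mathbb E\big(4a_i/\lambda^2-1\big)_+ .\tag{8}$$

Let $p_t$ be the largest entry of $P_t$. For a unit vector $e$ and $0\le\beta\le1/8$, the sub-Gaussian assumption gives
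$$\mathbb E\exp\big(\beta n\langle e,z_j\rangle^2\big)\le(1-4\beta)^{-1/2}\le\exp(4\beta).$$
The sphere has a $1/4$-net of at most $9^d$ points, and $c_l(t)$ is at most twice the maximum of its quadratic form over this net. Using $\beta=P_t(l,j)/(8p_t)$ for client $j$, and independence across clients, we get
$$\mathbb E\exp\Big(\frac{n\,c_l(t)}{16p_t}\Big)\le9^d\exp\Big(\frac1{2p_t}\Big).$$
Put $u=\log(B/\varepsilon)$. Since $x_+\le e^x$,
$$\mathbb E\Big(c_l(t)-\frac{8+16p_t(d\log9+u)}n\Big)_+\le\frac{16p_te^{-u}}n.$$
By Jensen's inequality, the same bound holds with $a_i$ in place of $c_l(t)$ and $\kappa$ in place of $p_t$.

The condition on $\lambda$ implies $\lambda^2/4\ge(8+16\kappa(d\log9+u))/n$. So each expectation in (8) is at most $64\kappa e^{-u}/(n\lambda^2)\le\varepsilon/B$. ∎

**Proof of Theorem 3.** The output heads satisfy $\|v_i\|^2\le2B/\lambda$ by Lemma 2. So Lemma 6 gives $m\,\mathbb E\mathcal R(\hat\Theta)\le\mathbb EJ+\varepsilon m$. Fix a deterministic $\Theta$, and apply Theorem 1 or 2 conditionally on the data. This gives
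$$\mathbb EJ\le\sum_i\mathbb Ef_i(\theta_i)+\sqrt2\lambda\Omega(\Theta)+C\varepsilon m.\qquad∎$$

**Lemma 7 (ReLU bodies).** Let $\psi=0$, and let client $i$ predict with $x\mapsto\langle v_i,(U_i^\top x)_+\rangle$. The bound of Lemma 6 holds for the corresponding risks if
$$\lambda\ge28\sqrt{\big(1+\kappa(d+\log(2kB/\varepsilon))\big)/n}.$$

*Proof.* Symmetrize and remove $\ell$ by contraction. Both the process and the penalty are sums over neurons, so it suffices to bound one neuron by $\varepsilon m/k$. For one neuron,
$$v_i\langle u_i,x\rangle_+=\langle v_i^+u_i,x\rangle_+-\langle v_i^-u_i,x\rangle_+ .$$
Assign half of the penalty to each term, and remove $(\cdot)_+$ by contraction. Each half is then bounded by (7) with $\lambda/2$ in place of $\lambda$. The estimate of (7), used with accuracy $\varepsilon/(2k)$, finishes the proof. ∎

### A.4 Proof of Theorem 4

**Upper Bound.** The stated $\tau$ exists by Lemma 1 and the intermediate value theorem. It gives
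$$\kappa\ge1/\bar d,\qquad\lambda\le C\sqrt{\big(1+\bar d/\min(m,h)\big)/n}.$$

Split $\Theta\in\mathcal C(r,s,h)$ as $\Theta_{\rm in}+\Theta_{\rm out}$, where $\Theta_{\rm out}$ holds the outlier columns. Neighbors satisfy $\|\Pi_i-\Pi_j\|^2\le2r/h^2$. Proposition 1(c), (d) and Lemma 1 give
$$\frac{\Omega(\Theta_{\rm in})}m\le\sqrt{r\Big(1+\frac\tau{h^2}\Big)},\qquad\frac{\lambda\,\Omega(\Theta_{\rm out})}m\le\frac sm\,\lambda\sqrt{\frac2\kappa}\le28\,\frac sm\sqrt{\frac{\bar d}n}.$$
Here $\tau/h^2\le36/w$, and this ratio is zero if $h=\infty$. Theorem 3 now gives the claimed bound without the truncations at $1$.

For the truncations, note that $\mathcal R_i(0)-\mathcal R_i(\theta_i)\le\mathbb E|\langle\theta_i,x_{i1}\rangle|\le\sqrt2$. So we may also replace the outlier columns of the comparator, or all its columns, by zero.

**Lower Bound.** Take $\ell(a,y)=-a$ and $\psi(\theta)=\psi_0(\|\theta\|)$, where $\psi_0(0)=\psi_0'(0)=0$ and $\psi_0''(t)=\min\{1,(t-1)_+\}$. Then $\psi$ is convex, $C^2$ and $1$-smooth. It vanishes on the unit ball, and $\psi_0(t)\ge\frac12(t-2)_+^2$. Hence
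$$\sup_\theta\{\langle a,\theta\rangle-\psi(\theta)\}\le2\|a\|+\tfrac12\|a\|^2.\tag{9}$$
Let $x\in\{\pm1\}^d$ have independent coordinates and a mean of norm at most $1$. Then Assumption 2 holds with $H=1$ and $B=3d$.

Consider a group of $g$ clients with common mean $\delta\sigma$. Here $\sigma$ is uniform on $\{\pm1\}^p\times\{0\}^{d-p}$, and $\delta=1/(20\sqrt{\max(p,gn)})$. Different groups are independent. The unit vector $\sigma/\sqrt p$ has risk $-\delta\sqrt p$.

For $j\le p$, let $S_j$ be the sum of coordinate $j$ over the group's samples. The posterior mean of $\sigma_j$ is $\tanh(S_j\operatorname{artanh}\delta)$, which is at most $2\delta|S_j|$ in absolute value. Also $\mathbb ES_j^2\le2gn$. So the posterior mean $\bar\mu$ of $\delta\sigma$ satisfies $\mathbb E\|\bar\mu\|^2\le p\delta^2/50$.

By (9) and $\|\bar\mu\|\le1$, every estimator has Bayes risk at least $-3\,\mathbb E\|\bar\mu\|\ge-\delta\sqrt p/2$. Each client in the group therefore has expected excess risk at least
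$$\tfrac1{40}\min\big\{1,\sqrt{p/(gn)}\big\}.$$
Clients outside the groups receive mean zero and comparator zero, so their excess risk is nonnegative.

We use four configurations. In each, the comparator lies in $\mathcal C(r,s,h)$.

1. All clients are singleton groups, with $p=r$. This gives the term $\sqrt{r/n}$.
2. There are $s$ singleton groups, with $p=d$. This gives the outlier term.
3. There are $r$ groups of size $\lfloor m/r\rfloor$, with $p=d$. They cover at least half of the clients. This gives $\sqrt{rd/(nm)}$, which suffices if $m<4h$.
4. On a ring with $m\ge4h$, cut $\lfloor m/(4h)\rfloor$ arcs of length at least $4h$. Among the first $h$ clients of each arc, form $r$ groups of size $\lfloor h/r\rfloor$, with $p=d$. The groups cover at least $m/16$ clients, which gives $\sqrt{rd/(nh)}$.

In configuration 4, hold $\Pi_i$ fixed on the first $h$ clients of each arc, with a range containing their $r$ comparators. Over the next $2h$ edges, rotate it uniformly along the principal angles to the subspace of the next arc. Each step has operator norm at most $\pi/(4h)\le1/h$, as required.

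Each of these bounds is truncated at a constant, and the largest of them is at least $c\,\mathfrak r(d)$. ∎

### A.5 Proof of Theorem 5

**Family (C).** Condition on the signs, and write the matrix of sample means as $\Theta^\circ+Z$. Let $\Pi$ be the projector in $\mathbb R^m$ onto the span of $\mathbf 1$ and the rows of $\Theta^\circ$. Its rank is at most $d+1$.

We use [25, Theorem 4.6.1]. For a $p\times q$ matrix $X$ with independent, centered, isotropic rows of bounded sub-Gaussian norm, with probability at least $1-2e^{-t^2}$ every unit vector $e$ satisfies
$$\big|\,\|Xe\|-\sqrt p\,\big|\le C(\sqrt q+t).$$
Apply this with $t=2$ to $\sqrt nZ^\top$, and to $\sqrt nZ$ restricted to the range of $\Pi$. Since $m\ge d^2$ and $d$ is large, with probability at least $1/2$ we have
$$\lambda_{\min}(ZZ^\top)-2\|Z\Pi\|_{\rm op}^2\ge\frac m{2n}.$$

On this event, take any $(S,a)$ and put $Y=(S-I)\Theta^\circ+a\mathbf 1^\top$. Then $Y=Y\Pi$, so
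$$\|\hat\Theta-\Theta^\circ\|^2=\|Y+SZ\Pi\|^2+\|SZ\|^2-\|SZ\Pi\|^2\ge\tfrac12\|Y\|^2+\frac m{2n}\|S\|^2 .$$
Let $\omega_1,\dots,\omega_d$ be the eigenvalues of the empirical covariance of the $\theta_i^\circ$. The minimum of the right side over $(S,a)$ is $\frac m2\sum_j\omega_j/(1+n\omega_j)$. Therefore
$$\operatorname{err}\ge\tfrac18\sum_j\min(\omega_j,1/n).$$

The second-moment matrix $\frac1m\sum_iu_iu_i^\top$ dominates $I/d^2$ on Instance A, and equals $I/d$ on Instance B. Centering is a rank-one change, so $d-1$ eigenvalues keep these lower bounds. This gives the first row of the table.

**Family (D).** Over the signs and the samples, the $\bar x_j$ are independent and centered. Hence
$$\mathbb E\|\hat\theta_i-\theta_i^\circ\|^2\ge(1-\beta_{ii})^2\|u_i\|^2+\beta_{ii}^2\,\frac dn\ge\tfrac12\min\Big(\|u_i\|^2,\frac dn\Big).$$
This gives the second row.

**DFedAlt and DFedSalt.** Take $\varepsilon=1/n$, so that $\bar d\le Cd$, and take $\lambda=14\sqrt{(1+\kappa\bar d)/n}$.

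On Instance A, choose $\tau$ as in Theorem 4 with $h=\infty$. Then $\lambda\le C/d$ and $G_{ii}\ge1/(2\bar d)$. Apply Proposition 1(d) to the $m/d$ clients with unit norm, and Proposition 1(c) with $\Pi_i=e_1e_1^\top$ to the others. This gives
$$\frac{\Omega(\Theta^\circ)}m\le\frac1{\sqrt d}+\frac{\sqrt{2\bar d}}d\le\frac C{\sqrt d}.$$

On Instance B, choose $\tau=d^2$. Lemma 1 gives $\kappa\le C/d$, so $\lambda\le C/\sqrt n$. The factorization $A_i=u_i$, $b_i=\sigma_i$ has $\|A\|_M^2=m+\frac23\tau d\le2m$. Hence $\Omega(\Theta^\circ)/m\le\sqrt2$.

In both cases, Theorem 3 with comparator $\Theta^\circ$ gives the third row. ∎
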